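\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Pareto Set Is a Lipschitz Retract:\\ Exact Smooth Merit Functions for Preference-Guided Multi-Objective Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing the most preferred Pareto optimal model is a constrained problem whose feasible set is implicit, nonconvex and nonsmooth. First-order methods usually handle a constraint through a Lipschitz projection, or through a smooth penalty that vanishes exactly on the feasible set. We construct both tools for Pareto sets. For any number of smooth strongly convex objectives with condition number $\kappa$, we prove that the Pareto set is a $\sqrt\kappa$-Lipschitz retract of the whole space. No rank condition is needed. The constant is independent of the dimension and of the number of objectives, and it is optimal within a factor of two. The retraction is computed with $\tilde O(\sqrt\kappa)$ evaluations of the objectives and their gradients. The same computation yields an exact merit function that has a Lipschitz gradient and satisfies the Polyak--\L{}ojasiewicz inequality with condition number $2\kappa$. For arbitrary smooth nonconvex objectives, we obtain an exact smooth merit function for Pareto stationarity, a Lipschitz common descent direction, and a single-loop algorithm whose iteration count does not depend on the number of objectives.
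\end{abstract}

\section{Introduction}

A model trained for several tasks, languages or user groups rarely minimizes all of its losses at once. Its best trade-offs form the Pareto set, and a further criterion, such as fairness or closeness to a reference model, selects one of them. Given objectives $F=(f_1,\dots,f_M):\R^q\to\R^M$ and a preference function $f_0:\R^q\to\R$, this is the problem of Optimization on the Pareto Set (OPS)~\cite{philip,yeliu,roy,foops}:
\begin{equation}\label{ops}
\min\nolimits_{x}~f_0(x)\quad\mathrm{s.t.}\quad x\in WP(F),
\end{equation}
where $WP(F)$ is the set of weakly Pareto optimal points.

A closed convex feasible set comes with two tools. Its projection is $1$-Lipschitz, and its squared distance is a smooth penalty satisfying the Polyak--\L{}ojasiewicz (PL) inequality. A Pareto set can be nonconvex and singular even for strongly convex quadratics~\cite{roy}, so its nearest-point map can be discontinuous and its squared distance nonsmooth.

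Chen et al.~\cite{foops} seek a replacement for the second tool: a smooth merit function for Pareto optimality with a computable gradient and a provable error bound. They smooth the merit function of Tanabe et al.~\cite{tanabe} by log-sum-exp. This smoothing changes the feasible set drastically. For every positive smoothing parameter, their penalty vanishes only at stationary points of the average objective (Proposition~\ref{prop:limit}). Whether the two tools exist for Pareto sets therefore remains a question, and we answer it affirmatively.

The paper has three contributions.\\
First, for strongly convex objectives we construct a $\sqrt\kappa$-Lipschitz map from $\R^q$ onto $WP(F)$ that fixes every Pareto optimal point, together with an exact smooth PL merit function (Theorem~\ref{thm:main}). To our knowledge, no dimension-free Lipschitz retraction was known. Second, we show that this is essentially the best possible result. Every Lipschitz graph of slope $(\kappa-1)/(2\sqrt\kappa)$ over a polytope is a Pareto set, and a merit function with these properties cannot be $C^2$ unless the Pareto set is a point. Third, we extend the construction to nonconvex objectives and derive a single-loop method for OPS.

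Three obstacles have to be overcome.
\begin{itemize}
\item[T1] Exact merit functions contain a maximum over the objectives, and smoothing that maximum changes the zero set. We keep the maximum and introduce a second auxiliary point, so that $x$ no longer appears inside it.
\item[T2] The weights that certify Pareto optimality need not be unique or continuous. Our stability estimate does not involve them, because the nonsmooth terms cancel exactly.
\item[T3] The inner solution of a multi-objective subproblem may be only H\"older continuous~\cite{svaiter}, which obstructs the usual single-loop analysis. Our inner solution is Lipschitz with an absolute constant.
\end{itemize}

\section{Problem setup and preliminaries}

We write $[M]=\{1,\dots,M\}$, $\Delta^M$ for the probability simplex in $\R^M$, and $f_\lambda=\sum_m\lambda_mf_m$ for $\lambda\in\Delta^M$. Norms are Euclidean. A function is $L$-smooth if its gradient is $L$-Lipschitz. One oracle call returns the values and gradients of all objectives at one point.

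\begin{definition}[Pareto optimality and stationarity]
A point $x$ belongs to $WP(F)$ if no $x'$ satisfies $f_m(x')<f_m(x)$ for all $m\in[M]$. It belongs to the Pareto stationary set $PS(F)$ if $s(x)=0$, where
\[
s(x):=\min_{\lambda\in\Delta^M}\|\nabla f_\lambda(x)\|.
\]
\end{definition}

\begin{definition}[Lipschitz retract]
A retraction onto $S\subseteq\R^q$ is a map $\pi:\R^q\to S$ with $\pi(x)=x$ for all $x\in S$. The set $S$ is a $K$-Lipschitz retract if it admits a $K$-Lipschitz retraction.
\end{definition}

\begin{assumption}\label{as}
For all $m\in[M]$, $f_m$ is $L$-smooth and $f_m-\frac\mu2\|\cdot\|^2$ is convex, where $L>0$ and $\mu\in[-L,L]$.
\end{assumption}

Assumption~\ref{as} holds throughout. The choice $\mu=-L$ is valid for all $L$-smooth objectives. One always has $WP(F)\subseteq PS(F)$. When $\mu>0$, both sets equal the compact set $\{\argmin f_\lambda:\lambda\in\Delta^M\}$, which we call the Pareto set, and we put $\kappa=L/\mu$. Dividing each objective by its own smoothness constant does not change this set. Hence $\kappa$ may be taken to be the largest condition number of an \emph{individual} objective.

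\section{Problem reformulation}

We first define the merit function and derive the retraction from it. We then relate the resulting penalty problem to~\eqref{ops} and compare with earlier constructions.

\subsection{A two-point merit function and its properties}

The merit function of~\cite{tanabe} is
\[
u_l(x)=-\min_y\Big\{\max_{m\in[M]}\{f_m(y)-f_m(x)\}+\frac l2\|y-x\|^2\Big\},\qquad l\ge0.
\]
It can be nonsmooth for strongly convex quadratics. For example, $f_1=x_1^2+2x_2^2$ and $f_2=2x_1^2+x_2^2$ give $u_0=\min\{f_1,f_2\}$. We let the point being dominated move as well, and define
\begin{align}
h_l(x;z,y)&:=\max_{m\in[M]}\{f_m(y)-f_m(z)\}+L\|z-x\|^2+\frac l2\|y-x\|^2,\label{h}\\
p_l(x)&:=-\min_{z,y\in\R^q}h_l(x;z,y).\label{p}
\end{align}
This is a sup-convolution of the kind used by Lasry and Lions~\cite{ll}. If $l+\mu>0$, then $h_l(x;\cdot,\cdot)$ is jointly strongly convex, and we denote its minimizer by $(z(x),y(x))$. We use $l=2L$ for general objectives, and $l=0$ to construct the retraction.

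\begin{theorem}[Exact smooth merit function]\label{thm:merit}
Let the objectives be $L$-smooth and possibly nonconvex, and let $l=2L$.
\begin{enumerate}
\item $s(x)^2/(3L)\le p_{2L}(x)\le s(x)^2/L$. In particular, $p_{2L}$ vanishes exactly on $PS(F)$.
\item $p_{2L}$ is $4L$-smooth, with $\nabla p_{2L}(x)=2L\,(z(x)+y(x)-2x)$.
\item The map $d(x):=y(x)-z(x)$ is $2$-Lipschitz and satisfies $\|d(x)\|\le2s(x)/L$ and $\nabla f_m(x)^\top d(x)\le-p_{2L}(x)$ for all $m\in[M]$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:merit}. There is no smoothing parameter to send to zero, and no constant depends on $M$, on $q$ or on the size of the gradients. Part 3 gives a Lipschitz common descent direction that guarantees the same order of decrease as steepest descent. The steepest descent direction itself is in general only $\frac12$-H\"older~\cite{svaiter}.

\subsection{A Lipschitz retraction onto the Pareto set}

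With $l=0$, the point $y(x)$ minimizes some $f_\lambda$ and is therefore Pareto optimal. This leads to our main result.

\begin{theorem}[Retraction and PL merit function]\label{thm:main}
Let $\mu>0$ and $l=0$, and put $\pi(x):=y(x)$. Then $\pi$ is a retraction onto $WP(F)$, the function $p_0$ is differentiable, and for all $x,x'\in\R^q$,
\begin{equation}\label{master}
\frac1\kappa\|\pi(x)-\pi(x')\|^2+\frac1{4L^2}\|\nabla p_0(x)-\nabla p_0(x')\|^2\le\|x-x'\|^2 .
\end{equation}
Thus $WP(F)$ is a $\sqrt\kappa$-Lipschitz retract, and $p_0$ is $2L$-smooth. Moreover,
\begin{equation}\label{growth}
\frac\mu2\|x-\pi(x)\|^2\le p_0(x)\le L\dist(x,WP(F))^2,\qquad \|\nabla p_0(x)\|^2\ge2\mu\,p_0(x).
\end{equation}
\end{theorem}

The proofs for this subsection are in Appendix~\ref{app:retract}. For $f_m=\frac12\|x-c_m\|^2$, the map $\pi$ is the projection onto $\conv\{c_m\}$, the function $p_0$ is the squared distance, and~\eqref{master} is the firm nonexpansiveness of the projection. Theorem~\ref{thm:main} extends this picture to every smooth strongly convex problem. It also makes~\eqref{ops} exactly a simple bilevel problem with one smooth PL lower-level objective, as studied in~\cite{shen}.

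The next result shows how irregular these sets can nevertheless be.

\begin{theorem}[Lipschitz graphs are Pareto sets]\label{thm:graph}
Let $\kappa>1$, let $P=\conv\{u_1,\dots,u_M\}\subset\R^n$, and let $\psi:P\to\R^k$ be Lipschitz with constant $\frac{\kappa-1}{2\sqrt\kappa}$. Then the graph of $\psi$ is the Pareto set of $M$ objectives satisfying Assumption~\ref{as} with $L/\mu=\kappa$. In particular, there is an instance with $M=q=2$ for which every retraction onto $WP(F)$ has Lipschitz constant at least
\[
\frac{\kappa+1}{2\sqrt\kappa}>\frac{\sqrt\kappa}2 .
\]
\end{theorem}

The retraction transfers constructions from $\R^q$ to the Pareto set. Below it gives short paths between optimal models, Lipschitz interpolation of preference-conditioned models, and a global approximation guarantee for selecting several coupled models.

\begin{corollary}\label{cor}
Let $\mu>0$.
\begin{enumerate}
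\item Any $x,x'\in WP(F)$ are joined by a path in $WP(F)$ of length at most $\sqrt\kappa\|x-x'\|$. For $M=2$, the whole Pareto curve has length at most $\sqrt\kappa\,\|\argmin f_1-\argmin f_2\|$.
\item Every $K$-Lipschitz map from a subset of $\R^n$ into $WP(F)$ extends to a $\sqrt\kappa K$-Lipschitz map from $\R^n$ into $WP(F)$.
\item Let $J(x_1,\dots,x_n)=\sum_i\|x_i-c_i\|+\sum_{i,j}\omega_{ij}\|x_i-x_j\|$, with $c_i\in\R^q$ and $\omega_{ij}\ge0$. If $(\hat x_i)$ minimizes the convex function $J$ without constraints, then
\[
J(\pi(\hat x_1),\dots,\pi(\hat x_n))\le(1+\sqrt2)\sqrt\kappa\min_{WP(F)^n}J .
\]
\end{enumerate}
\end{corollary}

For nonconvex objectives $PS(F)$ can be disconnected, so a global continuous retraction need not exist. Two versions of the result remain true.

\begin{theorem}[Retractions for nonconvex objectives]\label{thm:nc}
Let the objectives be $L$-smooth.
\begin{enumerate}
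\item The set $\Gamma=\{(x,v):2Lv\in\conv\{\nabla f_m(x):m\in[M]\}\}$, whose slice at $v=0$ is $PS(F)$, is a $\sqrt{10}$-Lipschitz retract of $\R^{2q}$.
\item Let $F$ be $C^2$ and $\bar x\in PS(F)$. Suppose that for every $\lambda\in\Delta^M$ with $\nabla f_\lambda(\bar x)=0$, the matrix $\nabla^2f_\lambda(\bar x)$ is positive definite on
\[
\{w:\nabla f_m(\bar x)^\top w=0\text{ whenever }\lambda_m>0\}.
\]
Then some neighborhood $U$ of $\bar x$ admits a Lipschitz map $U\to PS(F)$ that fixes $U\cap PS(F)$.
\end{enumerate}
\end{theorem}

The second-order condition in part 2 allows concave Pareto fronts. It requires neither unique weights nor a rank condition on the Jacobian.

\subsection{Relation of different formulations}

Following the penalty scheme of~\cite{foops}, consider
\begin{equation}\label{pp}
\min_{x\in\R^q}~\varphi_\gamma(x):=f_0(x)+\gamma\,p_l(x)^\theta,\qquad\gamma,\theta>0.\tag{PP$_\gamma$}
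\end{equation}

\begin{theorem}[Relation of global and local solutions]\label{thm:rel}
Let $\mu>0$ and $l=0$, and let $f_0$ be $G$-Lipschitz.
\begin{enumerate}
\item If $\theta=1$ and $x$ is an $\epsilon$-global solution of~\eqref{pp}, then $\pi(x)$ is feasible for~\eqref{ops} and is optimal up to $\epsilon+G^2/(2\gamma\mu)$.
\item If $\theta=\frac12$ and $\gamma>G\sqrt{2/\mu}$, then $\varphi_\gamma$ is $(G+\gamma\sqrt L)$-Lipschitz. Problems~\eqref{pp} and~\eqref{ops} have the same global solutions and the same local solutions.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:rel}. By part 2, strongly convex OPS is an unconstrained Lipschitz problem with constant $O(\sqrt\kappa G)$. Conversely, Theorem~\ref{thm:graph} with $k=1$ expresses every Lipschitz minimization problem over a polytope as an OPS problem with a linear preference.

\subsection{Comparison with existing methods}

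Chen et al.~\cite{foops} use, for $\tau>0$,
\[
v_{l,\tau}(x)=-\min_y\Big\{\tau\ln\sum_{m=1}^Me^{(f_m(y)-f_m(x))/\tau}+\frac l2\|y-x\|^2\Big\},
\]
and replace the Pareto constraint by $v_{l,\tau}(x)+\tau\ln M\le0$.

\begin{proposition}[Limits of smoothing]\label{prop:limit}
\leavevmode
\begin{enumerate}
\item For all $l\ge0$ and $\tau>0$, the constraint $v_{l,\tau}(x)+\tau\ln M\le0$ implies $\sum_m\nabla f_m(x)=0$.
\item Let $\mu>0$. If a $C^2$ function $p$ vanishes on $WP(F)$ and satisfies $p\ge c\dist(\cdot,WP(F))^2$ near $WP(F)$ for some $c>0$, then $WP(F)$ is a single point.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:rel}. For $F(x)=((x-1)^2,(x+1)^2)$, the Pareto set is $[-1,1]$, while the smoothed constraint admits only $x=0$. Contrary to a claim in~\cite{foops}, the smoothed feasible set therefore does not approach $WP(F)$ as $l,\tau\downarrow0$. A tolerance of $\tau\ln M$ readmits the Pareto set, but also admits non-optimal points. Part 2 shows that no other $C^2$ function can combine exactness with quadratic growth on a nontrivial Pareto set. Table~\ref{tab} summarizes the comparison.

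\begin{table}[ht]
\centering\small
\caption{Merit functions for strongly convex objectives.}\label{tab}
\begin{tabular}{l|ll}
\toprule
Function & Zero set & Gradient\\
\midrule
$u_l$~\cite{tanabe} & $WP(F)$ & may not exist\\
$v_{l,\tau}+\tau\ln M$~\cite{foops} & one point & Lipschitz bound diverges as $\tau\downarrow0$\\
$p_0$ (this paper) & $WP(F)$ & $2L$-Lipschitz\\
\bottomrule
\end{tabular}
\end{table}

\section{Algorithms and analysis}

The retraction is computed at the accelerated rate known for a single objective.

\begin{proposition}[Cost of the retraction]\label{prop:cost}
Let $\mu>0$. Apply Nesterov's method for max-type functions to $h_0(x;\cdot,\cdot)$, starting from $(x,x)$. Each iteration uses two oracle calls and one convex quadratic program, and the iterates $(z_k,y_k)$ satisfy
\[
\|y_k-\pi(x)\|^2\le4\kappa\big(1-1/\sqrt{2\kappa}\big)^k\dist(x,WP(F))^2 .
\]
\end{proposition}

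We now turn to~\eqref{pp} with $l=2L$ and $\theta=1$, without assuming convexity. Let $f_0$ be $L_0$-smooth and bounded below, so that $\varphi_\gamma$ is $\ell$-smooth with $\ell:=L_0+4\gamma L$. The algorithm tracks the offsets $\zeta=(a,b)=(z-x,y-x)$. With $c_m(x,\zeta)=f_m(x+b)-f_m(x+a)$, its updates are
\begin{align}
\zeta_{t+1}&=\argmin_\zeta\Big\{\max_m\big\{c_m(x_t,\zeta_t)+\nabla_\zeta c_m(x_t,\zeta_t)^\top(\zeta-\zeta_t)\big\}\nonumber\\
&\hspace{5cm}+L\|\zeta\|^2+\frac L2\|\zeta-\zeta_t\|^2\Big\},\label{inner}\\
x_{t+1}&=x_t-\alpha g_t,\qquad g_t=\nabla f_0(x_t)+2\gamma L\,(a_{t+1}+b_{t+1}).\label{outer}
\end{align}
The dual of~\eqref{inner} is a quadratic program over $\Delta^M$, as in multi-objective steepest descent. One iteration uses two oracle calls and one gradient of $f_0$.

\begin{algorithm}[H]
\caption{Single-loop two-point penalty method}\label{alg}
\begin{algorithmic}[1]
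\STATE Input $x_0$, $\gamma$ and $T$. Set $\zeta_0=0$ and $\alpha=1/(3\ell)$.
\FOR{$t=0,\dots,T-1$}
\STATE Compute $\zeta_{t+1}$ by~\eqref{inner} and $x_{t+1}$ by~\eqref{outer}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{definition}[$(\epsilon,\delta)$-KKT point]\label{def:kkt}
Let $F$ be $C^2$. A point $x$ is an $(\epsilon,\delta)$-KKT point with multiplier $w\in\R^q$ if there are $\lambda\in\Delta^M$ and $H\in\conv\{\nabla^2f_\lambda(x'):\|x'-x\|\le\delta/L\}$ such that
\begin{equation}\label{kkt}
\|\nabla f_\lambda(x)\|\le\delta,\qquad\min_m\nabla f_m(x)^\top w\ge0,\qquad\|\nabla f_0(x)+Hw\|\le\epsilon .
\end{equation}
We call $F$ $(\sigma,\delta_0)$-regular, with $\sigma>0$, if $\|Hw\|\ge\sigma\|w\|$ for all such $(x,\lambda,H,w)$ that satisfy the first two conditions with $\delta=\delta_0$.
\end{definition}

For $\epsilon=\delta=0$, \eqref{kkt} is the KKT system for minimizing $f_0(x)$ subject to $\nabla f_\lambda(x)=0$ and $\lambda\in\Delta^M$. When $\mu>0$, it is the weak preference stationarity of Roy et al., which is necessary for~\eqref{ops}~\cite[Proposition~2]{roy}. Strongly convex objectives are $(\mu,\infty)$-regular.

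\begin{theorem}[Convergence of Algorithm~\ref{alg}]\label{thm:alg}
Suppose $f_0(x_0)-\inf f_0\le D$ and $s(x_0)^2\le L^2D/\ell$ for some $D>0$. Then
\[
\frac1T\sum_{t=0}^{T-1}\|\nabla\varphi_\gamma(x_t)\|^2\le\frac{12\ell D}T,\qquad p_{2L}(x_t)\le\frac{2D}\gamma\quad\text{for all }t .
\]
If $F$ is $C^2$ and $T\ge12\ell D/\epsilon^2$, then some iterate is an $(\epsilon,\delta)$-KKT point in each of the following cases.
\begin{enumerate}
\item $\gamma=6LD/\delta^2$. This takes $O(\delta^{-2}\epsilon^{-2})$ iterations and needs no regularity condition.
\item $F$ is $(\sigma,\delta_0)$-regular, $f_0$ is $G$-Lipschitz, $\epsilon\le G$, and $\gamma=6L\max\{D/\delta_0^2,\,G/(\sigma\delta)\}$. This takes $O(\delta^{-1}\epsilon^{-2})$ iterations, and the multiplier satisfies $\|w\|\le2G/\sigma$.
\end{enumerate}
\end{theorem}

The proofs are in Appendix~\ref{app:alg}. The condition on $s(x_0)$ is a warm start, which gradient descent on any one lower-bounded objective provides. In case 2 the multipliers are bounded, so every cluster point of the outputs as $\epsilon,\delta\to0$ is an exact KKT point. In case 1 they may be unbounded, and normalizing them gives a Fritz John point.

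\textbf{Discussion of the rate.} For strongly convex objectives, the method of~\cite{roy} reaches its approximate stationarity criterion in $O(M\epsilon^{-2})$ rounds. That dependence on the accuracy is better than our $O(\epsilon^{-3})$ at $\delta=\epsilon$. However, that method evaluates Hessians and assumes them Lipschitz, and its constants grow with the size of the Pareto set. Theorem~\ref{thm:alg} needs no Hessian evaluations or Lipschitz Hessians, and its bounds are independent of $M$ and $q$.

\section{Related works}

\textbf{Geometry of Pareto sets.} The differential-topological study of Pareto sets goes back to Smale~\cite{smale}. Hamada et al.~\cite{hamada} show that Pareto sets of strongly convex problems are images of a simplex, and are diffeomorphic to one under a rank condition. Such a set is also the fixed point set of the convex-valued contraction $x\mapsto x-\frac1L\conv\{\nabla f_m(x)\}$, so it is a \emph{continuous} retract by Ricceri's theorem~\cite{ricceri}. General selection arguments do not make this dimension-free, since Lipschitz selections of convex sets lose a factor of order $\sqrt q$~\cite{py}. For two objectives whose minimizers are at distance $r$, the estimates in~\cite[Lemmas~1 and~2]{roy} give diameter at most $\sqrt\kappa\,r$ and length $O(\kappa^{3/2}r)$. Corollary~\ref{cor} bounds the length itself by $\sqrt\kappa\,r$.

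\textbf{Merit functions.} Exact differentiable merit functions for variational inequalities are due to Fukushima~\cite{fukushima}. The D-gap function~\cite{ytf} also uses two auxiliary points, which solve separate subproblems. Multi-objective merit functions are developed in~\cite{tanabe}, and the goal of making them smooth for use in OPS comes from~\cite{foops}. Our construction combines $u_l$ with the regularization of~\cite{ll}, and the stability estimate is Minty's argument for proximal maps~\cite{minty}. The new step is to apply these ideas to the pair $(z,y)$, whose second component then retracts onto the Pareto set.

\textbf{Optimization on the Pareto set.} The problem originates with Philip~\cite{philip}. Gradient-based methods include~\cite{yeliu,roy,foops}. Optimizing over scalarization weights can create artificial local solutions~\cite{dempe}, which the reformulation in Theorem~\ref{thm:rel} avoids. Our penalty analysis follows the approach of~\cite{shen}, and our tracking argument follows~\cite{csy}.

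\section{Conclusions}

Pareto sets of smooth strongly convex objectives can be as rough as Lipschitz graphs, yet they keep the two tools that make convex constraints convenient: a dimension-free Lipschitz retraction and an exact smooth PL penalty. One strongly convex subproblem provides both.

Our results concern the domain $\R^q$ and do not cover additional constraints. For nonconvex objectives they concern the Pareto stationary set, which can be larger than $WP(F)$. We do not claim that the rates in Theorem~\ref{thm:alg} are optimal. The best retraction constant lies between $(\kappa+1)/(2\sqrt\kappa)$ and $\sqrt\kappa$, and its exact value is open.

\clearpage
\appendix
\begin{center}{\Large\bf Appendix}\end{center}

Appendix~\ref{app:merit} analyzes the two-point subproblem. Appendix~\ref{app:retract} proves the results on retractions, Appendix~\ref{app:rel} compares the formulations, and Appendix~\ref{app:alg} analyzes the algorithms.

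\section{Proof of the properties of the merit function}\label{app:merit}

For $\lambda\in\Delta^M$, let $h_{l,\lambda}$ be the function~\eqref{h} with the maximum replaced by $f_\lambda(y)-f_\lambda(z)$. Put $p_{l,\lambda}(x)=-\min_{z,y}h_{l,\lambda}(x;z,y)$. Since $h_{l,\lambda}\le h_l$, we have $p_l\le p_{l,\lambda}$ for every $\lambda$.

\subsection{An auxiliary lemma}

\begin{lemma}\label{lem}
Let $l\ge0$ and $\nu:=l+\mu>0$.
\begin{enumerate}
\item[(a)] The function $h_l(x;\cdot,\cdot)$ has a unique minimizer $(z(x),y(x))$, and for all $\tilde z,\tilde y$,
\[
h_l(x;\tilde z,\tilde y)\ge-p_l(x)+\frac L2\|\tilde z-z(x)\|^2+\frac\nu2\|\tilde y-y(x)\|^2 .
\]
\item[(b)] A pair $(z,y)$ is this minimizer if and only if some $\lambda\in\Delta^M$, supported on the indices that maximize $f_m(y)-f_m(z)$, satisfies
\begin{equation}\label{opt}
\nabla f_\lambda(z)=2L(z-x),\qquad\nabla f_\lambda(y)=l(x-y).
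\end{equation}
For such a $\lambda$, $p_l(x)=p_{l,\lambda}(x)$.
\item[(c)] The minimizers $(z,y)$ at $x$ and $(z',y')$ at $x'$ satisfy
\[
L\|z-z'\|^2+\nu\|y-y'\|^2\le\langle2L(z-z')+l(y-y'),\,x-x'\rangle .
\]
\item[(d)] $p_l$ is differentiable. With $(z,y)$ and $\lambda$ as in (b),
\[
\nabla p_l(x)=2L(z-x)+l(y-x)=\nabla f_\lambda(z)-\nabla f_\lambda(y).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For each $m$, the function $z\mapsto L\|z-x\|^2-f_m(z)$ is $L$-strongly convex, and $y\mapsto f_m(y)+\frac l2\|y-x\|^2$ is $\nu$-strongly convex. Hence $h_l(x;z,y)-\frac L2\|z\|^2-\frac\nu2\|y\|^2$ is a maximum of convex functions of $(z,y)$, and is convex. The claims follow from strong convexity.

(b) The subdifferential of a finite maximum of differentiable convex functions is the convex hull of the active gradients. Condition~\eqref{opt} says that it contains zero. The same condition makes $(z,y)$ a minimizer of the convex function $h_{l,\lambda}(x;\cdot,\cdot)$. This function agrees with $h_l(x;\cdot,\cdot)$ at $(z,y)$ because of the support of $\lambda$.

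(c) Apply (a) at $x$ to $(z',y')$, apply it at $x'$ to $(z,y)$, and add the two inequalities:
\begin{align*}
L\|z-z'\|^2+\nu\|y-y'\|^2\le{}&\big[h_l(x;z',y')-h_l(x';z',y')\big]\\
&-\big[h_l(x;z,y)-h_l(x';z,y)\big].
\end{align*}
The maximum in~\eqref{h} does not depend on $x$, so it cancels inside each bracket. Expanding the remaining squares gives (c).

(d) By (c) and the Cauchy--Schwarz inequality, the minimizer is Lipschitz in $x$. By~\eqref{p}, the difference $p_l(x')-p_l(x)$ lies between the two brackets above. Each of them equals
\[
\langle2L(z-x)+l(y-x),\,x'-x\rangle+O(\|x'-x\|^2).
\]
This proves the first formula, and~\eqref{opt} gives the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:merit}}

Take $\mu=-L$ and $l=2L$, so that $\nu=L$. Write $p=p_{2L}$, $a=z(x)-x$ and $b=y(x)-x$.

\emph{Part 1.} Fix $\lambda$ and put $g=\nabla f_\lambda(x)$. By $L$-smoothness, for all $\tilde a,\tilde b$,
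\[
\frac L2\big(\|\tilde a\|^2+\|\tilde b\|^2\big)\le h_{2L,\lambda}(x;x+\tilde a,x+\tilde b)-g^\top(\tilde b-\tilde a)\le\frac{3L}2\big(\|\tilde a\|^2+\|\tilde b\|^2\big).
\]
Minimizing over $\tilde a$ and $\tilde b$ gives
\begin{equation}\label{plam}
\frac{\|\nabla f_\lambda(x)\|^2}{3L}\le p_{2L,\lambda}(x)\le\frac{\|\nabla f_\lambda(x)\|^2}L .
\end{equation}
By Lemma~\ref{lem}(b), $p=\min_\lambda p_{2L,\lambda}$, and part 1 follows.

\emph{Part 2.} Let $a',b'$ be the offsets at $x'$. Dividing Lemma~\ref{lem}(c) by $L$ and completing the squares gives
\begin{equation}\label{offset}
\|a-a'\|^2+\|b-b'\|^2\le2\|x-x'\|^2 .
\end{equation}
Hence both $a+b$ and $d=b-a$ are $2$-Lipschitz. By Lemma~\ref{lem}(d), $\nabla p=2L(a+b)$, which is $4L$-Lipschitz.

\emph{Part 3.} Since $h_{2L}(x;x,x)=0$, Lemma~\ref{lem}(a) gives
\begin{equation}\label{size}
\|a\|^2+\|b\|^2\le2p(x)/L .
\end{equation}
Thus $\|d\|^2\le4p(x)/L\le4s(x)^2/L^2$. Finally, for every $m$,
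\begin{align*}
-p(x)&\ge f_m(x+b)-f_m(x+a)+L(\|a\|^2+\|b\|^2)\\
&\ge\nabla f_m(x)^\top d+\tfrac L2(\|a\|^2+\|b\|^2)\ge\nabla f_m(x)^\top d .
\end{align*}
This completes the proof.\qed

\section{Proof of the retraction theorems}\label{app:retract}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $l=0$, so that $\nu=\mu$. Let $z=z(x)$, and let $\lambda$ be as in Lemma~\ref{lem}(b).

\emph{Retraction.} By~\eqref{opt}, $\nabla f_\lambda(\pi(x))=0$. So $\pi(x)$ minimizes $f_\lambda$ and lies in $WP(F)$. Now let $x\in WP(F)$, and choose $\lambda'\in\Delta^M$ with $\nabla f_{\lambda'}(x)=0$. At the pair $(x,x)$ every index attains the maximum in~\eqref{h}, and~\eqref{opt} holds with $\lambda'$. Therefore $z(x)=\pi(x)=x$, $p_0(x)=0$ and $\nabla p_0(x)=0$.

\emph{Inequality~\eqref{master}.} Completing the square in Lemma~\ref{lem}(c) gives
\[
L\|(z-x)-(z'-x')\|^2+\mu\|\pi(x)-\pi(x')\|^2\le L\|x-x'\|^2 .
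\]
Divide by $L$ and use $\nabla p_0(x)=2L(z-x)$.

\emph{Inequalities~\eqref{growth}.} Testing $p_{0,\lambda}(x)$ with the pair $(x,\pi(x))$ gives
\[
p_0(x)=p_{0,\lambda}(x)\ge f_\lambda(x)-f_\lambda(\pi(x))\ge\frac\mu2\|x-\pi(x)\|^2 .
\]
The upper bound holds because $p_0$ is $2L$-smooth and vanishes on $WP(F)$ together with its gradient. Finally, Lemma~\ref{lem}(d) gives $\nabla p_0(x)=\nabla f_\lambda(z)$. Strong convexity of $f_\lambda$ then yields
\[
p_0(x)=f_\lambda(z)-\min f_\lambda-L\|z-x\|^2\le\frac{\|\nabla f_\lambda(z)\|^2}{2\mu}=\frac{\|\nabla p_0(x)\|^2}{2\mu},
\]
which is the PL inequality.\qed

\subsection{Proof of Theorem~\ref{thm:graph}}

We use the following interpolation theorem~\cite[Theorem~4]{thg}. Let $0<\mu<L$, and let finitely many triples $(x_i,\xi_i,\phi_i)$ satisfy, for all $i,j$,
\begin{equation}\label{interp}
\phi_i-\phi_j-\xi_j^\top(x_i-x_j)\ge\frac{\|\xi_i-\xi_j\|^2+L\mu\|x_i-x_j\|^2-2\mu(\xi_i-\xi_j)^\top(x_i-x_j)}{2(L-\mu)} .
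\end{equation}
Then some $L$-smooth, $\mu$-strongly convex function $\phi$ has $\phi(x_i)=\phi_i$ and $\nabla\phi(x_i)=\xi_i$ for all $i$.

Set $L=2\kappa/(\kappa+1)$ and $\mu=2/(\kappa+1)$, so that $L+\mu=2$. For $u\in P$, define
\[
x_u=(u,\psi(u)),\qquad\xi_u=(u,0),\qquad\phi_u=\tfrac12\|u\|^2 .
\]
For two points $u,u'$, the left side of~\eqref{interp} is $\frac12\|u-u'\|^2$, and the inequality reduces to
\[
L\mu\|x_u-x_{u'}\|^2\le(L+\mu-1)\|u-u'\|^2=\|u-u'\|^2 .
\]
This holds because $1/(L\mu)=1+(\kappa-1)^2/(4\kappa)$.

Interpolate on an increasing sequence of nonempty finite subsets of $P$ with dense union. The interpolants share their value and gradient at one point. By the Arzel\`a--Ascoli theorem, a subsequence converges locally in $C^1$ to an $L$-smooth, $\mu$-strongly convex function $\phi$. By continuity, $\nabla\phi(x_u)=(u,0)$ for all $u\in P$.

Let $f_m(x)=\phi(x)-(u_m,0)^\top x$. The unique minimizer of $f_\lambda$ is $x_u$ with $u=\sum_m\lambda_mu_m$. Hence $WP(F)$ is the graph of $\psi$.

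For the lower bound, take $P=[-1,1]$ and $\psi(u)=c|u|$ with $c=(\kappa-1)/(2\sqrt\kappa)$. A $K$-Lipschitz retraction maps the segment from $(-1,c)$ to $(1,c)$ to a path in the graph, with the same endpoints and length at most $2K$. This path passes through the origin. Therefore $K\ge\sqrt{1+c^2}=(\kappa+1)/(2\sqrt\kappa)$.\qed

\subsection{Proof of Corollary~\ref{cor}}

For part 1, apply $\pi$ to the segment $[x,x']$. Now let $M=2$. If the two minimizers coincide, the Pareto set is a point. Otherwise the continuous map $\lambda\mapsto\argmin f_\lambda$ is injective, since a point that minimizes two different scalarizations minimizes both objectives. So $WP(F)$ is a simple arc, and any path in it that joins its endpoints covers it.

For part 2, extend the map to a $K$-Lipschitz map $\R^n\to\R^q$ by Kirszbraun's theorem, and compose with $\pi$.

For part 3, \eqref{master} and~\eqref{growth} give
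\begin{align*}
\|\pi(\hat x_i)-c_i\|&\le\|\pi(\hat x_i)-\pi(c_i)\|+\|\pi(c_i)-c_i\|\\
&\le\sqrt\kappa\|\hat x_i-c_i\|+\sqrt{2\kappa}\dist(c_i,WP(F)).
\end{align*}
The retracted points therefore have cost at most $\sqrt\kappa J(\hat x)+\sqrt{2\kappa}\sum_i\dist(c_i,WP(F))$. Both $J(\hat x)$ and the last sum are at most the constrained minimum.\qed

\subsection{Proof of Theorem~\ref{thm:nc}}

\emph{Part 1.} Given $(x,v)$, put $\xi=x-v$ and $\eta=x+v$. Let $(z,y)$ minimize the $L$-strongly convex function
\[
\max_m\{f_m(y)-f_m(z)\}+L\|z-\xi\|^2+L\|y-\eta\|^2 ,
\]
and set $R(x,v)=(y,\eta-y)$. As in Lemma~\ref{lem}(b), the optimality conditions are $\nabla f_\lambda(z)=2L(z-\xi)$ and $\nabla f_\lambda(y)=2L(\eta-y)$, with $\lambda$ supported on the active indices. Thus $R(x,v)\in\Gamma$. If $(x,v)\in\Gamma$, these conditions hold at $z=y=x$, so $R(x,v)=(x,v)$.

Let $\rho=\|(x,v)-(x',v')\|$. The argument of Lemma~\ref{lem}(c), with centers $\xi$ and $\eta$, gives
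\[
\|z-z'\|^2+\|y-y'\|^2\le2\langle z-z',\xi-\xi'\rangle+2\langle y-y',\eta-\eta'\rangle .
\]
Completing the squares yields
\[
\|(\eta-y)-(\eta'-y')\|^2\le\|\xi-\xi'\|^2+\|\eta-\eta'\|^2=2\rho^2 .
\]
Since $\|\eta-\eta'\|\le\sqrt2\rho$, we also have $\|y-y'\|\le2\sqrt2\rho$. Therefore $\|R(x,v)-R(x',v')\|^2\le10\rho^2$.

\emph{Part 2.} We reduce to Theorem~\ref{thm:main} by an increasing transformation of the objectives, a device used for Pareto fronts in~\cite{li}. Let $\Lambda=\{\lambda\in\Delta^M:\nabla f_\lambda(\bar x)=0\}$, which is a polytope. For $t>0$, put
\[
\hat f_m=t^{-1}\exp\big(t(f_m-f_m(\bar x))\big).
\]
Each gradient is multiplied by a positive number, so $PS(\hat F)=PS(F)$. The gradients at $\bar x$ are unchanged, and
\[
\nabla^2\hat f_\lambda(\bar x)=\nabla^2f_\lambda(\bar x)+t\sum_m\lambda_m\nabla f_m(\bar x)\nabla f_m(\bar x)^\top .
\]
Finsler's lemma states that if $B\succeq0$ and the symmetric matrix $A$ is positive definite on $\ker B$, then $A+tB\succ0$ for all large $t$. We can thus fix $t$ so that $\nabla^2\hat f_\lambda(\bar x)\succ0$ at all vertices of $\Lambda$, and hence on all of $\Lambda$. For small $r>0$, the same holds on the polytope $\Lambda'=\Delta^M\cap(\Lambda+[-r,r]^M)$. Let $\lambda^1,\dots,\lambda^N$ be the vertices of $\Lambda'$.

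Let $Q_j$ be the second-order Taylor polynomial of $\hat f_{\lambda^j}$ at $\bar x$. Let $\chi$ be a smooth function that equals one near zero and is supported in the unit ball. Define
\[
\tilde f_j(x)=Q_j(x)+\chi\big((x-\bar x)/\rho\big)\big(\hat f_{\lambda^j}(x)-Q_j(x)\big).
\]
On the ball of radius $\rho$ about $\bar x$, the Taylor remainder and its first two derivatives are $o(\rho^2)$, $o(\rho)$ and $o(1)$. The Hessian of the second term therefore tends to zero uniformly as $\rho\downarrow0$. For small $\rho$, each $\tilde f_j$ is smooth and strongly convex on $\R^q$, and it equals $\hat f_{\lambda^j}$ near $\bar x$.

By compactness of $\Delta^M$, if $x$ is close enough to $\bar x$ and $\nabla\hat f_\lambda(x)=0$, then $\lambda\in\Lambda'$. Hence $PS(F)$ and $WP(\tilde F)$ coincide near $\bar x$. The retraction onto $WP(\tilde F)$ is Lipschitz and fixes $\bar x$, so its restriction to a small ball about $\bar x$ has the required properties.\qed

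\section{Proof of relations of different formulations}\label{app:rel}

\subsection{Proof of Theorem~\ref{thm:rel}}

Put $r=\|x-\pi(x)\|$. Then $f_0(x)\ge f_0(\pi(x))-Gr$ and $p_0(x)\ge\mu r^2/2$. Also, $\varphi_\gamma=f_0$ on $WP(F)$.

For $\theta=1$, we obtain
\[
\varphi_\gamma(x)\ge f_0(\pi(x))-Gr+\frac{\gamma\mu}2r^2\ge f_0(\pi(x))-\frac{G^2}{2\gamma\mu}.
\]
Part 1 follows because $\inf\varphi_\gamma\le\min_{WP(F)}f_0$.

For $\theta=\frac12$, we obtain
\begin{equation}\label{exact}
\varphi_\gamma(x)\ge f_0(\pi(x))+\big(\gamma\sqrt{\mu/2}-G\big)r .
\end{equation}
The coefficient of $r$ is positive, so the global solutions agree. Since $\pi$ is continuous, \eqref{exact} also shows that a local solution of~\eqref{ops} is a local minimizer of $\varphi_\gamma$.

A nonnegative $2L$-smooth function satisfies $\|\nabla p_0\|^2\le4Lp_0$. With~\eqref{growth}, this gives
\[
\sqrt{\mu/2}\le\|\nabla\sqrt{p_0}(x)\|\le\sqrt L\qquad\text{for }x\notin WP(F).
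\]
The upper bound proves the Lipschitz estimate. By the lower bound, a small step along $-\nabla p_0$ decreases $\varphi_\gamma$ at any point outside $WP(F)$. Every local minimizer of $\varphi_\gamma$ therefore lies in $WP(F)$, and is a local solution of~\eqref{ops}.\qed

\subsection{Proof of Proposition~\ref{prop:limit}}

\emph{Part 1.} The function minimized in the definition of $v_{l,\tau}(x)$ takes the value $\tau\ln M$ at $y=x$. The constraint therefore says that $y=x$ is a minimizer. The gradient in $y$ at this point is $\frac1M\sum_m\nabla f_m(x)$, and it must vanish.

\emph{Part 2.} Rebjock and Boumal~\cite{rb} prove that if a $C^2$ function grows quadratically away from its set of minimizers, then that set is locally a $C^1$ submanifold without boundary. So $WP(F)$ is a compact manifold without boundary. It is contractible, being a continuous retract of $\R^q$. A compact connected $k$-manifold without boundary has nonzero $k$-th homology with coefficients in $\mathbb Z/2$. Hence $k=0$, and $WP(F)$ is a point. The analogous observation for smooth PL functions appears in~\cite{crb}.\qed

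\section{Proof of convergence of algorithms}\label{app:alg}

\subsection{Proof of Proposition~\ref{prop:cost}}

Let $h$ be a finite maximum of $\mu$-strongly convex, $\beta$-smooth functions. The accelerated method of~\cite[Section~2.3]{nesterov} linearizes all of these functions at one point per iteration, solves one convex quadratic program, and guarantees
\[
h(\omega_k)-\min h\le2\big(1-\sqrt{\mu/\beta}\big)^k\big(h(\omega_0)-\min h\big).
\]
For $h=h_0(x;\cdot,\cdot)$ we may take $\beta=2L$, because each $f_m$ is convex. The initial gap is $p_0(x)\le L\dist(x,WP(F))^2$. By Lemma~\ref{lem}(a), the left side is at least $\frac\mu2\|y_k-\pi(x)\|^2$.\qed

\subsection{Proof of Theorem~\ref{thm:alg}}

Write $p=p_{2L}$ and $\zeta^*(x)=(z(x)-x,y(x)-x)$, and put $e_t=\|\zeta_{t+1}-\zeta^*(x_t)\|^2$.

\emph{Step 1: contraction of the inner update.} Fix $t$ and abbreviate $\zeta^*=\zeta^*(x_t)$. Let $h(\zeta)=\max_mc_m(x_t,\zeta)+L\|\zeta\|^2$, which is $L$-strongly convex with minimizer $\zeta^*$. Let $Q$ be the objective of~\eqref{inner}, which is $3L$-strongly convex. Each $c_m(x_t,\cdot)$ is $L$-smooth, so $h\le Q\le h+L\|\cdot-\zeta_t\|^2$. Therefore
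\[
h(\zeta^*)+\frac L2e_t\le Q(\zeta_{t+1})\le Q(\zeta^*)-\frac{3L}2e_t\le h(\zeta^*)+L\|\zeta_t-\zeta^*\|^2-\frac{3L}2e_t .
\]
This gives $e_t\le\frac12\|\zeta_t-\zeta^*(x_t)\|^2$. In particular, $e_0\le p(x_0)/L$ by~\eqref{size}. Using $\|u+v\|^2\le\frac32\|u\|^2+3\|v\|^2$ and~\eqref{offset}, we also obtain
\begin{equation}\label{track}
e_{t+1}\le\tfrac34e_t+3\alpha^2\|g_t\|^2 .
\end{equation}

\emph{Step 2: descent.} By Theorem~\ref{thm:merit}, $\|g_t-\nabla\varphi_\gamma(x_t)\|^2\le8\gamma^2L^2e_t\le\frac12\ell^2e_t$. Since $\alpha\ell=\frac13$, smoothness of $\varphi_\gamma$ gives
\begin{align*}
\varphi_\gamma(x_{t+1})-\varphi_\gamma(x_t)
&\le-\frac\alpha2\|\nabla\varphi_\gamma(x_t)\|^2-\frac\alpha2(1-\alpha\ell)\|g_t\|^2+\frac\alpha2\|g_t-\nabla\varphi_\gamma(x_t)\|^2\\
&\le-\frac\alpha2\|\nabla\varphi_\gamma(x_t)\|^2-\frac\alpha3\|g_t\|^2+\frac{\alpha\ell^2}4e_t .
\end{align*}
Let $V_t=\varphi_\gamma(x_t)+\alpha\ell^2e_t$. Adding $\alpha\ell^2$ times~\eqref{track} cancels the terms in $\|g_t\|^2$ and leaves
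\[
V_{t+1}\le V_t-\frac\alpha2\|\nabla\varphi_\gamma(x_t)\|^2 .
\]
Since $\gamma\le\ell/(4L)$ and $p(x_0)\le s(x_0)^2/L$,
\[
V_0\le f_0(x_0)+\Big(\frac14+\frac13\Big)\frac\ell Lp(x_0)\le\inf f_0+2D .
\]
We also have $V_t\ge\inf f_0+\gamma p(x_t)$. Monotonicity of $V_t$ gives $p(x_t)\le2D/\gamma$, and summing over $t$ gives the bound on the gradients.

\emph{Step 3: the KKT conditions.} If $T\ge12\ell D/\epsilon^2$, some iterate $x$ has $\|\nabla\varphi_\gamma(x)\|\le\epsilon$. Take $(z,y,\lambda)$ at $x$ from Lemma~\ref{lem}(b), and set
\[
r=\|\nabla f_\lambda(x)\|,\qquad w=\gamma(z-y),\qquad H=\int_0^1\nabla^2f_\lambda\big(y+\tau(z-y)\big)\,d\tau .
\]
By~\eqref{opt}, $2L\|z-x\|\le r+L\|z-x\|$. Thus $\|z-x\|\le r/L$, and likewise $\|y-x\|\le r/L$. Lemma~\ref{lem}(d) gives $\gamma\nabla p(x)=Hw$. Part 3 of Theorem~\ref{thm:merit} gives $\nabla f_m(x)^\top w\ge\gamma p(x)\ge0$ for all $m$. So $x$ is an $(\epsilon,r)$-KKT point with multiplier $w$, and it remains to bound $r$.

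By~\eqref{plam} and the preceding inequality,
\[
\frac{r^2}{3L}\le p(x)\le\frac{\nabla f_\lambda(x)^\top w}\gamma\le\frac{r\|w\|}\gamma .
\]
Together with $p(x)\le2D/\gamma$, this yields
\[
r^2\le6LD/\gamma,\qquad r\le3L\|w\|/\gamma .
\]
In case 1, the first bound gives $r\le\delta$. In case 2, it gives $r\le\delta_0$, so regularity implies $\sigma\|w\|\le\|Hw\|\le G+\epsilon\le2G$. The second bound then gives $r\le6LG/(\sigma\gamma)\le\delta$.\qed

\end{document}
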